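# The Price of Plug-in Variances in Linear UCB with Deep Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural-$\sigma^2$-LinUCB (Bui et al., 2025) weights each observation by an inverse variance bound computed from its own predicted mean. We ask what this self-weighting costs when the $d$-dimensional representation is exact. With the published parameters, the linear head can have linear regret up to horizon $\exp(\Omega(d^{1/4}))$. With the best parameters and unit norms, its regret is $\tilde{\mathcal O}(d\sqrt{V_T}+d^{3/4}\sqrt T)$, where $V_T$ is the sum of the variance bounds. The term $d^{3/4}\sqrt T$ is unavoidable for every plug-in UCB rule, whereas oracle weights pay only $\sqrt{dT}$. The upper bound rests on a self-correction theorem: the confidence ellipsoid stays valid under wrong variance estimates, provided each estimate is floored at one standard error. With this floor and a sampling rule, we obtain regret $\tilde{\mathcal O}(\sqrt{KdV_T^*}+Kd)$ for $K$ arms in $\mathcal O(Kd^2)$ time per round, where $V_T^*$ sums the variance bounds of the optimal arms.

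## 1 Introduction

In a contextual bandit, an agent repeatedly chooses one of $K$ arms from side information and sees only that arm's reward. A common design learns features with a deep network and runs an upper confidence bound (UCB) rule on the last layer (Xu et al., 2022). When some rewards are less noisy than others, inverse-variance weights in this linear head lower the regret (Zhou et al., 2021).

Variances are rarely known, but reward ranges often are. A reward in $[a,b]$ with mean $h$ has variance at most $\sigma^2=(b-h)(h-a)$ (Bhatia and Davis, 2000). Bui et al. (2025) therefore substitute the head's prediction $\hat h$ and use $\hat\sigma^2=(b-\hat h)(\hat h-a)$, floored at $1/d$. They state nearly the same regret bound for this practical algorithm as for an oracle that knows $\sigma^2$.

The substitution is circular, however. A head that wrongly predicts a mean near the edge of the range treats the next observation as almost noiseless, and may become confident in its error. Earlier analyses avoid this by adding a full confidence width to the variance estimate. That leaves a basic question open: **how much regret does the head pay for trusting its own variance estimates, and how little caution removes that cost?**

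Two ideas give the answer. (1) A plug-in rule cannot tell a noiseless zero from a rare reward that has not yet appeared, and UCB's own choices can pool many such errors in one direction. (2) A variance is underestimated only when the mean is mispredicted, and a misprediction makes least squares progress. One standard error of caution lets this progress pay for the extra noise.

| Method | Variance used | Regret, up to logarithms |
|---|---|---|
| Oracle (Zhou et al.; Bui et al.) | $\max\{\sigma_t^2,1/d\}$ | $d\sqrt{V_T}+\sqrt{dT}$ |
| Published plug-in (Thm. 4.1) | $\max\{\hat\sigma_t^2,1/d\}$ | $\Omega(T)$ up to $T=e^{\Omega(d^{1/4})}$ |
| Best plug-in (Thm. 4.1, Cor. 4.5) | $\max\{\hat\sigma_t^2,1/\sqrt d\}$ | $d\sqrt{V_T}+d^{3/4}\sqrt T$, last term tight |
| One standard error, UCB (Cor. 4.5) | $\max\{\hat\sigma_t^2,s_t,1/T\}$ | $d\sqrt{V_T}+d^{3/2}$ |
| One standard error, sampling (Thm. 4.7) | $\max\{\hat\sigma_t^2,s_t,1/T\}$ | $\sqrt{KdV_T^*}+Kd$ |

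*Table 1: Weighting rules at unit norms and unit range. Here $s_t$ is the standard error of the prediction.*

Our contributions, summarized in Table 1, are these:

- We determine the price of plug-in weights, with matching bounds on the variance-independent term. The lower bound needs only two arms and features fixed in advance.
- We prove a confidence bound for weighted ridge regression that does not need the variance estimates to be upper bounds. The caution it requires is optimal up to a constant.
- We obtain a $K$-armed algorithm that, for constant $K$ and binary rewards, improves the leading term of SAVE (Zhao et al., 2023) by a factor $\sqrt d$. It also refines the bound of FastCB (Foster and Krishnamurthy, 2021), using one rank-one update in place of a log-loss oracle.

## 2 Background

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. The vectors $\mathbf e_i$ form the standard basis, and $\tilde{\mathcal O}$ hides logarithmic factors.

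### 2.1 Problem setting

In round $t\in[T]$ the agent sees a range $[a_t,b_t]$ of width $R_t\in(0,1]$ and last-layer features $\phi_{t,1},\dots,\phi_{t,K}\in\mathbb R^d$. It picks an arm $k_t$ and receives $r_t\in[a_t,b_t]$ with conditional mean $h_{t,k_t}$. To isolate the effect of the weights, we grant the network zero approximation error.

**Assumption 2.1.** For all $t$ and $k$, $h_{t,k}=\langle\theta^*,\phi_{t,k}\rangle\in[a_t,b_t]$, with $\|\theta^*\|_2\le M$ and $\|\phi_{t,k}\|_2\le G$. We put $B=MG$ and assume $B\ge1$.

Features and ranges may depend on the past, as features do when the network is retrained. An instance is *frozen* if they are all fixed before round 1.

Write $\phi_t=\phi_{t,k_t}$, $h_t=h_{t,k_t}$, $h_t^*=\max_kh_{t,k}$ and $\mathrm{Regret}(T)=\sum_t(h_t^*-h_t)$. Define

$$v_t(y)=\max\{0,(b_t-y)(y-a_t)\},\qquad V_T=\sum_{t=1}^Tv_t(h_t),\qquad V_T^*=\sum_{t=1}^Tv_t(h_t^*).$$

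The function $v_t$ is $R_t$-Lipschitz. Since $(b_t-r_t)(r_t-a_t)\ge0$, the conditional variance of $r_t$ is at most $\sigma_t^2=v_t(h_t)$. Equality holds for rewards in $\{a_t,b_t\}$.

### 2.2 Plug-in variance-aware UCB

Given $\lambda>0$ and numbers $\bar\sigma_t^2>0$ chosen before $r_t$ is seen, the head computes

$$A_t=\lambda I+\sum_{i\le t}\frac{\phi_i\phi_i^\top}{\bar\sigma_i^2},\qquad \theta_t=A_t^{-1}\sum_{i\le t}\frac{r_i\phi_i}{\bar\sigma_i^2}.\tag{1}$$

Arm $k$ has prediction $\hat h_{t,k}=\langle\theta_{t-1},\phi_{t,k}\rangle$ and *standard error* $s_{t,k}=\|\phi_{t,k}\|_{A_{t-1}^{-1}}$. UCB with radius $\alpha_t>0$ plays

$$k_t\in\arg\max_k\{\hat h_{t,k}+\alpha_ts_{t,k}\}.\tag{2}$$

We write $\hat h_t$ and $s_t$ for the played arm, and $\hat\sigma_t^2=v_t(\hat h_t)$.

**Definition 2.2.** A *plug-in UCB algorithm* runs (1) and (2) with $\bar\sigma_t^2=\psi(\hat\sigma_t^2)$ for some nondecreasing $\psi$. Its *floor* is $\tau=\psi(0)>0$.

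With noise bound $1$, the practical algorithm of Bui et al. has $\psi(x)=\max\{x,1/d\}$ and $\alpha_t=\mathcal O(\sqrt d\log(dT/\delta))$. Their random $\theta_0$ affects only round 1, so we take $\theta_0=0$.

## 3 Self-Weighted Linear Head Algorithm

### 3.1 UCB algorithm

We floor the variance estimate at one standard error, in units of the range:

$$\bar\sigma_t^2=\max\{\hat\sigma_t^2,\ R_ts_t,\ \tau\}.\tag{3}$$

For $\delta\in(0,1/2]$, define

$$\Gamma=d\log\Big(1+\frac{TG^2}{d\lambda\tau}\Big),\qquad \Lambda=1+\lambda M^2+2\Gamma,\qquad \beta=\sqrt\Lambda+36\log\frac1\delta .$$

The UCB algorithm runs (1)–(3) with $\alpha_t=\beta$.

**Remark 3.1** (Comparison with plug-in UCB). Take $\lambda=d/M^2$ and $\tau=B/\sqrt d$. Then $s_t\le G/\sqrt\lambda=\tau$, so (3) reduces to the plug-in rule $\max\{\hat\sigma_t^2,B/\sqrt d\}$. Its estimates can still be far too small. If $B=1$ and the first reward is a fair coin, the variance is underestimated by a factor $\sqrt d/4$.

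### 3.2 Sampling algorithm

The radius $\beta$ costs a factor $\sqrt d$, which randomization avoids when $K$ is small. Let $y_{t,k}$ be $\hat h_{t,k}$ clipped to $[a_t,b_t]$, and let $k_t^\circ$ maximize it, with value $y_t^\circ$. Put

$$\nu_t=v_t(y_t^\circ)+\tau,\qquad \gamma_t=4K+\sqrt{\frac K\Lambda\sum_{i\le t}\nu_i},\qquad p_{t,k}=\frac{\nu_t}{K\nu_t+\gamma_t(y_t^\circ-y_{t,k})}\quad(k\ne k_t^\circ),\tag{4}$$

and give the remaining probability to $k_t^\circ$. This is FastCB's reweighted inverse gap rule, with the leader's predicted loss replaced by its variance estimate.

**Algorithm 1.** Start from $A_0=\lambda I$ and $\theta_0=0$. In each round:

1. Compute the predictions and standard errors.
2. Choose $k_t$ by (2) with $\alpha_t=\beta$ (UCB algorithm), or draw it from (4) (sampling algorithm).
3. Set $\bar\sigma_t^2$ by (3) and observe $r_t$.
4. Update $A_t^{-1}$ and $\theta_t$ by the Sherman–Morrison formula.

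A round takes $\mathcal O(Kd^2)$ operations, with no projections and no stored history.

## 4 Theoretical analysis

We begin with the limits of plug-in weights.

**Theorem 4.1.** Let $d\ge9$ and $T\ge d^{5/2}$, and fix a plug-in UCB algorithm. In each case below there is a two-armed instance with $R_t=1$ that satisfies Assumption 2.1 and has the stated properties.

1. Suppose $\lambda\tau\le1$ and $\alpha_t\le d^{1/4}/(32\sqrt\tau)$ for all $t$. The instance is frozen, with $G=\sqrt2$ and $B=1$. With probability at least $1/4$, $\mathrm{Regret}(T)\ge T/8$.
2. Suppose $(\alpha_t)$ is deterministic and nondecreasing. The instance is frozen, with $G=\sqrt2$ and $B=1$. With probability at least $1/4$,
$$V_T\le d\quad\text{and}\quad \mathrm{Regret}(T)\ge d^{3/4}\sqrt T/40 .$$
3. Let $1\le B\le\sqrt d$, and let the radii be arbitrary, even data-dependent. The instance has $G=1$ and nonnegative features, one of which depends on earlier rewards. With probability at least $1/2$,
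$$V_T\le d\quad\text{and}\quad \mathrm{Regret}(T)\ge d^{3/4}\sqrt{BT}/40 .$$

The proof is in Appendix A.1. Rescaling the features is equivalent to changing $\lambda$, so parts 2 and 3 hold for every factorization $B=MG$.

**Remark 4.2** (Comparison with the published guarantee). For $\lambda=1$, $\tau=1/d$, fixed $\delta$ and large $d$, the radius of Bui et al. satisfies part 1 up to $T=\exp(\Omega(d^{1/4}))$. Hence the variance-dependent term of their Theorem 4.8 does not bound the regret of the head, even with exact features. Their proof bounds $|\sigma_t^2-\hat\sigma_t^2|$ by a product of two factors, each at least $1$, and then treats that product as vanishing.

Their analysis also allows features of norm $\sqrt d$. At $B=\sqrt d$, part 3 gives $\Omega(d\sqrt T)$, the rate of LinUCB with no variance information.

The next theorem is the source of all our upper bounds.

**Theorem 4.3** (Self-correction). Run (1) with the weights (3) and any rule for choosing arms. Under Assumption 2.1, with probability at least $1-\delta$, for all $t\le T$,

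$$\|\theta_t-\theta^*\|_{A_t}^2+\frac14\sum_{i\le t}\frac{(\hat h_i-h_i)^2}{\bar\sigma_i^2+s_i^2}\le\beta^2 .$$

The proof, in Appendix A.2, uses the least-squares recursion of Lai and Wei (1982) and Dani et al. (2008). The new step is to let its negative drift absorb the error in the variance. The same appendix shows that a floor of $c$ standard errors, for $d^{-1/2}\le c\le1$, can force $\|\theta_t-\theta^*\|_{A_t}^2\ge d/(72c^2)$. So the floor in (3) has the right order.

**Theorem 4.4.** Under Assumption 2.1, with probability at least $1-\delta$, the UCB algorithm satisfies

$$\mathrm{Regret}(T)\le3\beta\sqrt{\Lambda(V_T+\tau T)}+10\beta^2\sqrt\Lambda .$$

**Corollary 4.5.** Let $\lambda=d/M^2$.

1. For $\tau=B/\sqrt d$, the UCB algorithm is a plug-in UCB algorithm with regret $\tilde{\mathcal O}(d\sqrt{V_T}+d^{3/4}\sqrt{BT})$.
2. For $\tau=1/T$, its regret is $\tilde{\mathcal O}(d\sqrt{V_T}+d^{3/2})$.

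Both proofs are in Appendix A.3. Together with Theorem 4.1, they answer our question. For $1\le B\le\sqrt d$, **the best variance-independent term of a plug-in UCB algorithm is $\tilde\Theta(d^{3/4}\sqrt{BT})$, and a floor of one standard error removes its polynomial growth in $T$.**

Theorem 4.3 also bounds the prediction errors directly, without passing through the radius. This has two consequences.

**Corollary 4.6.** Let $[a_t,b_t]=[0,1]$, $\lambda=d/M^2$ and $\tau=1/T$. Let $\pi_t$ be $\hat h_t$ clipped to $[c_t,1-c_t]$, where $c_t=\min\{1/2,\max\{s_t,\tau\}\}$. With probability at least $1-\delta$,

$$\sum_{t=1}^T\frac{(\pi_t-h_t)^2}{\pi_t(1-\pi_t)}\le36\beta^2+4=\mathcal O\big(d\log(2BT)+\log^2(1/\delta)\big).$$

The proof is in Appendix A.4. Each summand is a $\chi^2$ divergence between Bernoulli laws, so the same bound holds for the cumulative Kullback–Leibler divergence.

**Theorem 4.7.** Under Assumption 2.1, the sampling algorithm with $\lambda=d/M^2$ and $\tau=1/T$ satisfies

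$$\mathbb E\,\mathrm{Regret}(T)=\mathcal O\Big(\sqrt{Kd\log(2BT)\,\mathbb EV_T^*}+Kd\log(2BT)\Big).$$

The algorithm does not need to know $V_T^*$. The proof is in Appendix A.5.

**Remark 4.8** (Regret comparison with previous methods).

- **SAVE** has regret $\tilde{\mathcal O}(d\sqrt V+d)$, where $V$ is the total true variance. Corollary 4.5 does not improve on this, but Theorem 4.7 does for binary rewards and small $K$. In that case $V=V_T$, and $V_T^*\le V_T+\mathrm{Regret}(T)$ lets us replace $V_T^*$ by $V_T$. The leading term improves by a factor $\sqrt{d/K}$.
- **FastCB** has regret $\tilde{\mathcal O}(\sqrt{KdL^*}+Kd)$ on $[0,1]$, where $L^*=\sum_t(1-h_t^*)$. We have $V_T^*\le\min\{L^*,T-L^*\}$, and $V_T^*$ can vanish while $L^*=T/2$.
- **Jin (2026)** obtains $\tilde{\mathcal O}(K^{1/4}\sqrt{dT})$ for adaptive features and $K\le d$. Our leading term is smaller when $V_T^*\ll T/\sqrt K$. That result also shows that our dependence on $K$ is not optimal in the worst case.

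## 5 Related work

**Variance-aware UCB.** Weighted ridge regression with known noise levels is analyzed by Kirschner and Krause (2018) and Zhou et al. (2021). When the noise depends on the unknown parameter, the usual approach first builds a high-probability upper bound on it (Lattimore et al., 2015; Zhou et al., 2021; Lumbreras and Tomamichel, 2024). In our setting, that would add about $\sqrt d$ standard errors to $\hat\sigma_t^2$.

Floors proportional to $s_t$ are due to He et al. (2022), for corruption robustness, and Zhou and Gu (2022), for controlling the range term of Bernstein's inequality. In the latter work, and in Zhao et al. (2026), the floor accompanies a valid variance bound. Theorem 4.3 shows that, for mean-dependent noise, it can replace that bound. Recursive plug-in weights also appear in Kalman-type logistic regression (de Vilmarest and Wintenberger, 2019).

**Failures of least-squares exploration.** Adaptive sampling can create biases that add up across coordinates (Lattimore and Szepesvári, 2020, Chapter 20; Hamidi and Bayati, 2020). Our frozen instance builds on this idea. It uses rare rewards to keep the total variance small, which leads to the exponent $3/4$. Ben Yahmed et al. (2026) show that unweighted LinUCB can have linear regret when its radius is a small constant.

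**First-order bounds and log loss.** Inverse gap weighting comes from Abe and Long (1999) and Foster and Rakhlin (2020). Its first-order versions (Foster and Krishnamurthy, 2021; Yin et al., 2026) use a log-loss oracle. For linear means, the oracles with $\mathcal O(d\log T)$ regret come from portfolio selection (Cover, 1991). Efficient versions cost $\tilde{\mathcal O}(d^2(T+d))$ per round (Jézéquel et al., 2022) or a high-degree polynomial in $d$ (arXiv:2612.38058). They handle adversarial outcomes, whereas Corollary 4.6 needs a correct model but costs only $\mathcal O(d^2)$.

Without contexts, Qin et al. (2023) obtain regret scaling with $h^*(1-h^*)$. Jia et al. (2024) study true-variance bounds for general function classes.

## 6 Conclusion

Plugging a predicted mean into the range-based variance bound has a polynomial cost. At unit norms, the best floor is of order $d^{-1/2}$, and the resulting term $d^{3/4}\sqrt T$ exceeds the oracle's by $d^{1/4}$. Flooring at one standard error removes this term without making the variance estimates valid upper bounds. The same recursion then yields logarithmic prediction error and a variance-aware $K$-armed algorithm at the computational cost of LinUCB.

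## References

- Abe, Long (1999). Associative reinforcement learning using linear probabilistic concepts. ICML.
- Ben Yahmed, Abeille, Janz, Calauzènes (2026). Does LinUCB need valid confidence sets? arXiv:2611.04641.
- Bhatia, Davis (2000). A better bound on the variance. Amer. Math. Monthly.
- Bui, Mallada, Liu (2025). Variance-aware linear UCB with deep representation for neural contextual bandits. AISTATS.
- Cover (1991). Universal portfolios. Math. Finance.
- Dani, Hayes, Kakade (2008). Stochastic linear optimization under bandit feedback. COLT.
- de Vilmarest, Wintenberger (2019). Logarithmic regret for parameter-free online logistic regression. arXiv:1902.09803.
- Foster, Krishnamurthy (2021). Efficient first-order contextual bandits. NeurIPS.
- Foster, Rakhlin (2020). Beyond UCB. ICML.
- Hamidi, Bayati (2020). On frequentist regret of linear Thompson sampling. Preprint.
- He, Zhou, Zhang, Gu (2022). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS.
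- Jézéquel, Ostrovskii, Gaillard (2022). Efficient and near-optimal online portfolio selection. arXiv:2209.13932.
- Jia, Qian, Rakhlin, Wei (2024). How does variance shape the regret in contextual bandits? NeurIPS.
- Jin (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
- Kirschner, Krause (2018). Information directed sampling and bandits with heteroscedastic noise. COLT.
- Lai, Wei (1982). Least squares estimates in stochastic regression models. Ann. Statist.
- Lattimore, Crammer, Szepesvári (2015). Linear multi-resource allocation with semi-bandit feedback. NeurIPS.
- Lattimore, Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- Lumbreras, Tomamichel (2024). Linear bandits with polylogarithmic minimax regret. arXiv:2402.12042.
- *Online portfolio selection with regret $O(d\log T)$ in memory and time per round independent of $T$* (2026). arXiv:2612.38058.
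- Qin, Jun, Zhang (2023). Kullback–Leibler Maillard sampling for multi-armed bandits with bounded rewards. NeurIPS.
- Xu, Wen, Zhao, Gu (2022). Neural contextual bandits with deep representation and shallow exploration. ICLR.
- Yin, Qin, Zhang (2026). Efficient first-order contextual bandits with large action spaces. arXiv:2612.34157.
- Zhao, Di, He, Zhao, Ji, Gu (2026). Efficient variance-aware reinforcement learning in time-inhomogeneous linear MDPs. arXiv:2611.23596.
- Zhao, He, Zhou, Zhang, Gu (2023). Variance-dependent regret bounds for linear bandits and reinforcement learning. COLT.
- Zhou, Gu (2022). Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. NeurIPS.
- Zhou, Gu, Szepesvári (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT.

---

# Supplementary Material

**Limitations.**

1. The results concern the linear head with an exact representation. We do not analyze network training, and we report no experiments.
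2. The lower bounds use designed context sequences. The price of plug-in weights under i.i.d. contexts remains open.

## A Proofs

### A.1 Proof of Theorem 4.1

Replacing $(\lambda,\alpha_t,\psi)$ by $(\lambda\tau,\alpha_t\sqrt\tau,\psi/\tau)$ leaves every prediction and every UCB index unchanged. We therefore assume $\tau=1$. Every observation now has weight $1/\bar\sigma_t^2\le1$. On the range $[0,1]$, an observation with prediction $0$ has weight exactly $1$.

Unless stated otherwise, the range is $[0,1]$ and rewards are independent Bernoulli variables. To *force* a vector is to offer two copies of it. The *precision* of $x$ is $\|x\|_{A^{-1}}^{-2}$, for the current matrix $A$.

Let $m=\lfloor(d-1)/2\rfloor$, so $d/3\le m\le d/2$. We use one *hub* coordinate $0$, *probe* coordinates $1,\dots,m$, and $m$ further *decoy* coordinates.

**Lemma A.1** (A confidently ignored direction). Let $0<\kappa\le T/m$. Suppose that after at most $T/2$ rounds, a unit vector $g$ has prediction $0$ and precision at least $\max\{\lambda,\kappa\}$. Suppose also that $g$, $\theta^*$ and all features played so far vanish on the decoys. Put $\epsilon=\sqrt{\kappa m/(2T)}$ and assume $\epsilon\langle\theta^*,g\rangle\in[0,1]$.

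In each remaining round, offer $\epsilon g$ against a decoy basis vector, cycling through the decoys. Then, for any positive radii, these rounds add nothing to $V_T$ and at least $\epsilon\langle\theta^*,g\rangle T/2$ to the regret.

*Proof.* Decoy plays return $0$ and do not change the prediction or precision of $g$. Suppose only decoys have been played in this phase. The current decoy has been played $j<T/m$ times, so it has prediction $0$ and precision $\lambda+j$. Since $\epsilon^2\le1/2$,

$$\epsilon^2(\lambda+j)<\lambda/2+\kappa/2\le\max\{\lambda,\kappa\}.$$

Thus the decoy has a strictly larger standard error than $\epsilon g$, and it is played. The claim follows by induction. ∎

The next lemma creates such a direction with features fixed in advance.

**Lemma A.2** (UCB pools its own errors). Let $n=\lceil\sqrt d\rceil$ and $\lambda\le n$. Let $\theta_0^*=1/2$ and $\theta_i^*=1/(2n)$ for each probe $i$. Use the following schedule:

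- Force $\mathbf e_0$ once.
- For $i=1,\dots,m$, force $\mathbf e_i$ for $n$ rounds. Then offer $\mathbf e_i$ against $f_i=\mathbf e_0/n-\mathbf e_i$ for $n$ rounds.

Suppose $\alpha_t\le\frac34\sqrt n$ throughout. With probability at least $1/4$, the hub ends with prediction $0$ and precision greater than $\lambda+\sqrt d/16$. The schedule adds at most $d$ to $V_T$.

*Proof.* The vector $f_i$ has mean $0$, so its reward is always $0$. The contribution to $V_T$ is at most $1/4+2nm/(2n)\le d$.

Call a probe *silent* if its $n$ forced rewards are all $0$. Probes are silent independently, each with probability $(1-\frac1{2n})^n\ge\frac12$. Hence, with probability at least $1/4$, the hub's reward is $0$ and at least $m/2$ probes are silent. We work on this event.

We show by induction that UCB always chooses $f_i$ when probe $i$ is silent, and $\mathbf e_i$ otherwise. While this holds, $A$ is block diagonal. One block consists of the hub and the silent probes treated so far, and the other blocks are single coordinates. All rewards in the hub's block are $0$, so the estimate vanishes on that block. Let $\rho\ge\lambda+1$ be the hub's precision before probe $i$ is treated.

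*Probe $i$ is silent.* Both arms have prediction $0$. Suppose $f_i$ has been played $j$ times. Eliminating the other coordinates by a Schur complement leaves, on coordinates $(0,i)$, the matrix

$$Q_j=\begin{pmatrix}\rho+j/n^2&-j/n\\-j/n&\lambda+n+j\end{pmatrix}.$$

Inverting it gives

$$\|\mathbf e_i\|_{A^{-1}}^2=\frac{\rho+j/n^2}{\det Q_j},\qquad \|f_i\|_{A^{-1}}^2=\frac{\rho+(\lambda+n)/n^2}{\det Q_j}.$$

So $f_i$ is chosen for every $j<n$. After these $n$ plays, the hub's precision is

$$\rho+\frac1n-\frac1{\lambda+2n}\ge\rho+\frac1{2n}.$$

*Probe $i$ is not silent.* As long as $f_i$ has not been played, coordinate $i$ is its own block, with precision $P\le\lambda+2n\le3n$. Its first reward of $1$ arrived when its prediction was $0$, and so had weight $1$. Its prediction $\mu$ therefore satisfies $\mu\ge1/P$. The index of $\mathbf e_i$ exceeds that of $f_i$ by

$$2\mu-\alpha_t\Big(\sqrt{\tfrac1P+\tfrac1{n^2\rho}}-\sqrt{\tfrac1P}\Big)\ge\frac2P-\frac{\alpha_t\sqrt P}{2n^2}\ge\frac1n\Big(\frac23-\frac{3\sqrt3}8\Big)>0 .$$

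So $\mathbf e_i$ is chosen, and the hub is unaffected.

This completes the induction. Since $n\le\frac43\sqrt d$, the final precision is at least $\lambda+1+m/(4n)>\lambda+\sqrt d/16$. ∎

The schedule has $1+2nm\le T/2-1$ rounds. Its features have norm at most $\sqrt2$. The hub and probes contribute at most $\frac14+\frac18$ to $\|\theta^*\|_2^2$.

**Part 1.** Here $\lambda\le1$ and $\alpha_t\le d^{1/4}/32$, so Lemma A.2 applies. Give one decoy the parameter $1/4$ and the deterministic reward $1/4$, so that $\|\theta^*\|_2^2\le1/2$. After the schedule, force this decoy once. Then offer it against $\mathbf e_0$ in every remaining round.

The decoy's total weight $W$ is at least $1$, so its prediction is $\frac14W/(\lambda+W)\ge\frac18$. On the event of Lemma A.2, the hub's index is below $4\alpha_t/d^{1/4}\le\frac18$. The hub is never played again, and each of at least $T/2$ rounds costs $1/4$.

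**Part 2.** Put $n=\lceil\sqrt d\rceil$ and $t_0=\lfloor T/2\rfloor$. There are three cases.

*Case $\lambda\le n$ and $\alpha_{t_0}\le\frac34\sqrt n$.* Apply Lemma A.2, and then Lemma A.1 with $g=\mathbf e_0$ and $\kappa=\sqrt d/16$. With probability at least $1/4$, we have $V_T\le d$ and

$$\mathrm{Regret}(T)\ge\frac T4\sqrt{\frac{d^{3/2}}{96T}}\ge\frac{d^{3/4}\sqrt T}{40}.$$

*Case $\lambda>n$.* Take $\theta^*=\mathbf e_0/2$. Lemma A.1 applies from the start, with the same $g$ and $\kappa$, and gives the same bound.

*Case $\lambda\le n$ and $\alpha_{t_0}>\frac34\sqrt n$.* Let $\epsilon=d^{3/4}/(2\sqrt T)$. Use the range $[-\epsilon,1-\epsilon]$ and set every coordinate of $\theta^*$ to $-\epsilon$. Then $\|\theta^*\|_2^2=d^{5/2}/(4T)\le1/4$. Cycle through all $d$ basis vectors, forcing them up to round $t_0$ and offering them against the zero vector afterwards.

A basis vector always returns $-\epsilon$. Its prediction is at least $-\epsilon$, and its precision is at most $n+T/d\le2T/d$. After round $t_0$, its index is therefore at least

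$$-\epsilon+\tfrac34\sqrt{nd/(2T)}>0,$$

while the zero vector has index $0$. The basis vector is always played, so $V_T=0$ and the regret is at least $\epsilon T/2=d^{3/4}\sqrt T/4$.

**Part 3.** Now let $n=\lceil\sqrt d/B\rceil\le2\sqrt d/B$. Set $\theta_i^*=1/(2n)$ on the probes and $0$ elsewhere, so that $\|\theta^*\|_2\le B$. Force each probe $n$ times. This takes $nm\le T/2$ rounds and adds at most $m/2$ to $V_T$.

With probability at least $1/2$, there is a set $S$ of $\lceil m/2\rceil$ probes that returned only zeros. (Otherwise, choose any set of that size.) On this event, $g=|S|^{-1/2}\sum_{i\in S}\mathbf e_i$ has prediction $0$ and precision $\lambda+n$. Apply Lemma A.1 with $\kappa=n$. The mean of $\epsilon g$ is $\sqrt{m|S|/(8nT)}$, which lies between $m/(4\sqrt{nT})$ and $1$. Hence

$$\mathrm{Regret}(T)\ge\frac m8\sqrt{\frac Tn}\ge\frac{d^{3/4}\sqrt{BT}}{24\sqrt2}\ge\frac{d^{3/4}\sqrt{BT}}{40}.\qquad∎$$

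### A.2 Proof of Theorem 4.3

For the rest of the paper, write

$$u_t=\bar\sigma_t^2,\quad \xi_t=r_t-h_t,\quad \zeta_t=\hat h_t-h_t,\quad \ell_t=\frac{s_t^2}{u_t+s_t^2},\quad q_t=\frac{\zeta_t^2}{u_t+s_t^2}.$$

Let $Z_t=\|\theta_t-\theta^*\|_{A_t}^2$ and $Y_t=Z_t+\frac14\sum_{i\le t}q_i$. The matrix determinant lemma, the bound $u_t\ge\tau$ and the AM–GM inequality give

$$\sum_{t\le T}\ell_t\le\sum_{t\le T}\log\Big(1+\frac{s_t^2}{u_t}\Big)=\log\det(A_T/\lambda)\le\Gamma.\tag{5}$$

Fix a round and drop its index. Let $\mathbb E_t$ condition on everything before $r_t$, including the chosen arm. If $s=0$, then $\phi=0$ and nothing changes, so assume $s>0$.

**Step 1: the recursion.** By (1),

$$A_t(\theta_t-\theta^*)=A_{t-1}(\theta_{t-1}-\theta^*)+\phi\,\xi/u .$$

The Sherman–Morrison formula then gives

$$Z_t=Z_{t-1}+\frac{2\xi\zeta}u+\frac{s^2\xi^2}{u^2}-\frac{(\zeta+s^2\xi/u)^2}{u+s^2}=Z_{t-1}+X'+X''-q,$$

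where $X'=\ell\xi^2/u$ and $X''=2\xi\zeta/(u+s^2)$. With $X=X'+X''$, we have $Y_t-Y_{t-1}=X-\frac34q$.

**Step 2: the variance error.** By the Lipschitz property of $v_t$ and by (3),

$$\mathbb E_t\xi^2\le v_t(h)\le v_t(\hat h)+R|\zeta|\le u\Big(1+\frac{|\zeta|}s\Big).\tag{6}$$

Since $\ell|\zeta|/s=\sqrt{\ell q}$ and $\mathbb E_tX''=0$, it follows that

$$\mathbb E_tX=\mathbb E_tX'\le\ell+\sqrt{\ell q}\le\tfrac32\ell+\tfrac12q .$$

However wrong the variance estimate is, it uses up at most half of the negative drift $-q$.

**Step 3: exponential moments.** Suppose $Y_{t-1}\le\beta^2$, so that $|\zeta|\le\beta s$. From $|\xi|\le R$ and $u\ge Rs$, we get $0\le X'\le1$ and $|X''|\le2\beta$. By (6), $\mathbb E_t(X'')^2\le4(1+\beta)q$. Since $\beta\ge9$,

$$\mathbb E_tX^2\le2\mathbb E_tX'+2\mathbb E_t(X'')^2\le3\ell+(9+8\beta)q\le3\ell+9\beta q .$$

Let $\eta=1/(36\beta)$, so that $|\eta X|\le1$. Using $e^x\le1+x+x^2$ on $[-1,1]$,

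$$\eta^{-1}\log\mathbb E_te^{\eta X}\le\mathbb E_tX+\eta\,\mathbb E_tX^2\le2\ell+\tfrac34q .$$

**Step 4: stopping.** Stop the process $\exp\big(\eta(Y_t-2\sum_{i\le t}\ell_i)\big)$ at the first time that $Y_t>\beta^2$. By Step 3, the stopped process is a supermartingale, and its initial value is at most $e^{\eta\lambda M^2}$. Markov's inequality and (5) yield

$$\Pr(\exists t\le T:\ Y_t>\beta^2)\le e^{-\eta(\beta^2-\Lambda)}\le e^{-\eta\beta(\beta-\sqrt\Lambda)}=\delta.\qquad∎$$

**Sharpness of the floor.** Take $\lambda=d$, $d^{-1/2}\le c\le1$ and $\bar\sigma_t^2=\max\{\hat\sigma_t^2,cs_t\}$. Play each basis vector $n=\lceil\sqrt d\rceil$ times, with Bernoulli rewards of mean $1/(2n)$.

Along a run of zeros, a coordinate's precision follows $P\mapsto P+\sqrt P/c$. Since $\sqrt P\ge1/c$, each step raises $\sqrt P$ by at least $1/(3c)$. With probability at least $1/2$, at least half of the coordinates return only zeros and keep the estimate $0$. In that case

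$$\|\theta_{nd}-\theta^*\|_{A_{nd}}^2\ge\frac d2\cdot\frac1{4n^2}\cdot\frac{n^2}{9c^2}=\frac d{72c^2}.$$

### A.3 Proof of Theorem 4.4 and Corollary 4.5

Work on the event of Theorem 4.3. Then $\sum_tq_t\le4\beta^2$, and $|\hat h_{t,k}-h_{t,k}|\le\beta s_{t,k}$ for all $t$ and $k$. Rule (2) therefore gives $h_t^*-h_t\le2\beta s_t$.

Let $I=\{t:s_t^2\le u_t\}$. A round outside $I$ has $\ell_t>1/2$. By (5), there are at most $2\Gamma\le\Lambda$ such rounds, and each costs at most $1$.

For $t\in I$,

$$s_t\le\sqrt{2u_t\ell_t}\le u_t/4+2\ell_t,\qquad |\zeta_t|\le\sqrt{2u_tq_t}\le u_t/4+2q_t .$$

Substituting these into $u_t\le v_t(h_t)+|\zeta_t|+s_t+\tau$ and summing gives

$$U:=\sum_{t\in I}u_t\le2(V_T+\tau T)+16\beta^2+4\Gamma\le2(V_T+\tau T)+18\beta^2 .$$

By the Cauchy–Schwarz inequality, $\sum_{t\in I}s_t\le\sqrt{2\Gamma U}\le\sqrt{\Lambda U}$. Hence

$$\mathrm{Regret}(T)\le\Lambda+2\beta\sqrt{\Lambda U}\le3\beta\sqrt{\Lambda(V_T+\tau T)}+10\beta^2\sqrt\Lambda .$$

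For the corollary, $\lambda=d/M^2$ makes both $\Lambda$ and $\beta^2$ of order $\tilde{\mathcal O}(d)$. The bound becomes $\tilde{\mathcal O}(d\sqrt{V_T}+d\sqrt{\tau T}+d^{3/2})$, which gives part 2. Part 1 follows from Remark 3.1, because the regret is at most $T$ and $\min\{T,d^{3/2}\}\le d^{3/4}\sqrt T$. ∎

### A.4 Proof of Corollary 4.6

Let $\chi_t$ denote the $t$-th summand. We show that $\chi_t\le8q_t+8\ell_t+4\tau$.

Suppose first that $\max\{s_t,\tau\}\ge1/2$. Then $\pi_t=1/2$ and $\chi_t\le1$. If $\tau\ge1/2$, the claim follows. Otherwise $u_t=s_t\ge1/2$, so $\ell_t\ge1/3$, and the claim follows again.

Now suppose $c_t=\max\{s_t,\tau\}<1/2$. Then $\pi_t(1-\pi_t)\ge\max\{\hat\sigma_t^2,c_t/2\}\ge u_t/2$. Clipping is $1$-Lipschitz and moves $h_t$ by at most $c_t$, so $|\pi_t-h_t|\le|\zeta_t|+c_t$. Since $s_t^2\le u_t$,

$$\chi_t\le4(\zeta_t^2+s_t^2+\tau^2)/u_t\le8q_t+8\ell_t+4\tau .$$

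By Theorem 4.3 and (5), the sum is at most $32\beta^2+8\Gamma+4\le36\beta^2+4$. ∎

### A.5 Proof of Theorem 4.7

Fix a round and drop its index. Define

$$x_k=|y_k-h_k|,\qquad D_k=\frac{x_k^2}{v(y_k)+\tau+Rx_k},\qquad \bar D=\sum_kp_kD_k .$$

Note that $D_k\le x_k/R\le1$.

**Lemma A.3** (Cumulative error). The sum $S=\sum_t\bar D_t$ satisfies $\mathbb ES^2=\mathcal O(\Lambda^2)$.

*Proof.* For the played arm, $x\le|\zeta|$ and $v(y)=v(\hat h)$. We check that $D\le2(q+\ell)$ in three cases.

- If $s^2>u$, then $D\le1\le2\ell$.
- If $s^2\le u$ and $u\le v(y)+\tau$, then $D\le x^2/u\le2q$.
- Otherwise $s^2\le u=Rs$, and $D\le xs/u\le(x^2+s^2)/(2u)\le q+\ell$.

Thus $S'=\sum_tD_{t,k_t}$ is at most $8Y_T+\Lambda$. The sampling algorithm does not use $\delta$, so Theorem 4.3 applies to it for every $\delta\le1/2$. Integrating the tail and using $\Lambda\ge1$ gives $\mathbb E(S')^2=\mathcal O(\Lambda^2)$.

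Finally, $S'-S$ is a sum of martingale differences. Since $0\le D\le1$, we have $\mathbb E(S'-S)^2\le\mathbb ES'$, and the claim follows. ∎

**Lemma A.4** (One round). If $\gamma\ge4K$, then

$$\sum_kp_k(h^*-h_k)\le\frac{2K\nu}\gamma+5\gamma\bar D,\qquad \nu\le\frac43\big(v(h^*)+\tau\big)+6\gamma\bar D .$$

*Proof.* Put $g_k=y^\circ-y_k$ and $\Delta=h^*-y^\circ$. By (4), $p_k\ge\nu/(K\nu+\gamma g_k)$ for every arm, including $k^\circ$, and $\sum_kp_kg_k\le(K-1)\nu/\gamma$. Also $v(y_k)+\tau\le\nu+Rg_k$. Solving the quadratic that defines $D_k$ gives

$$x_k\le\sqrt{D_k(\nu+Rg_k)}+D_k.\tag{7}$$

We first prove that

$$\Delta\le K\nu/\gamma+4\gamma\bar D.\tag{8}$$

We may assume $\Delta>K\nu/\gamma$. Let $j$ be an optimal arm, and put $g=g_j$ and $x=x_j=\Delta+g$. Then $D_j\ge x^2/(\nu+2Rx)$.

The range enters as follows. We have $g\le y^\circ-a$ and $\Delta\le b-y^\circ$, and $g\Delta/(g+\Delta)$ is nondecreasing in each argument. Therefore $Rg\Delta/x\le v(y^\circ)\le\nu$. It follows that

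$$\frac\Delta{p_jD_j}\le\frac{K\nu\Delta}{x^2}+\frac{2KR\Delta}x+\frac{\gamma g\Delta}{x^2}+\frac{2\gamma Rg\Delta}{\nu x}\le\gamma+\frac\gamma2+\frac\gamma4+2\gamma\le4\gamma ,$$

which proves (8).

Next, $\sum_kp_k(\nu+Rg_k)\le2\nu$. By (7) and the Cauchy–Schwarz inequality,

$$\sum_kp_kx_k\le\sqrt{2\nu\bar D}+\bar D\le\nu/\gamma+\gamma\bar D .$$

The first claim now follows from $h^*-h_k\le\Delta+g_k+x_k$.

For the second claim, (8) gives $\Delta\le\nu/4+4\gamma\bar D$. By (7) and $p_{k^\circ}\ge1/K$,

$$-\Delta\le x_{k^\circ}\le\nu/4+2D_{k^\circ}\le\nu/4+2K\bar D .$$

Hence $\nu\le v(h^*)+\tau+|\Delta|\le v(h^*)+\tau+\nu/4+4\gamma\bar D$. Rearranging finishes the proof. ∎

**Proof of the theorem.** Let $N=\sum_t\nu_t$. Then $\sum_t\nu_t/\gamma_t\le2\sqrt{\Lambda N/K}$ and $\gamma_t\le4K+\sqrt{KN/\Lambda}$. Summing the two claims of Lemma A.4 gives

$$\mathbb E\,\mathrm{Regret}(T)\le\mathbb E\Big[4\sqrt{K\Lambda N}+20KS+5S\sqrt{KN/\Lambda}\Big],$$

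$$N\le\tfrac43(V_T^*+1)+24KS+6S\sqrt{KN/\Lambda}.$$

The last term of the second inequality is at most $N/2+18KS^2/\Lambda$. Lemma A.3 therefore yields $\mathbb EN=\mathcal O(\mathbb EV_T^*+K\Lambda)$. By the Cauchy–Schwarz inequality, $\mathbb E[S\sqrt N]=\mathcal O(\Lambda\sqrt{\mathbb EN})$. Consequently,

$$\mathbb E\,\mathrm{Regret}(T)=\mathcal O\Big(\sqrt{K\Lambda\,\mathbb EV_T^*}+K\Lambda\Big).$$

For the stated parameters, $\Lambda=1+d+2d\log(1+T^2B^2/d^2)=\mathcal O(d\log(2BT))$, which completes the proof. ∎
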